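# FedARP – Optimal Communication Complexity of Weakly Convex Federated Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the number of communication rounds needed to find an $\varepsilon$-stationary point of a nonconvex composite problem in federated learning when $b$ of the $n$ users are active in each round. Let $\Delta$ be the initial optimality gap and let $\varepsilon^2\lesssim\rho\Delta$. For $L$-smooth and $\rho$-weakly convex local losses, the answer is
$$\Theta\Big(\frac nb+\Big(1+\frac{\sqrt n}{b}\Big)\frac{\sqrt{L\rho}\,\Delta}{\varepsilon^2}\Big).$$
For $G$-Lipschitz and $\rho$-weakly convex losses with $\rho\Delta\le G^2$, it is
$$\Theta\Big(\Big(1+\frac{\min\{\sqrt n,\,G/\varepsilon\}}{b}\Big)\frac{\rho G\Delta}{\varepsilon^3}\Big).$$
The lower bounds hold for randomized algorithms that select users adaptively and perform many local gradient and exact proximal steps per round. The upper bounds are attained by a new algorithm, **FedARP**, under arbitrary data heterogeneity. In the smooth case, both bounds improve on earlier results by factors as large as $n^{1/4}$.

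## 1 Introduction

In federated learning (FL), a server trains a model with the help of users who keep their data locally. Communication is the main cost, and only a few users can be reached at a time. Many FL methods therefore ask each active user to solve a proximal subproblem. A representative example is FedDR, due to Tran-Dinh, Pham, Phan, and Nguyen [1]. It handles nonconvex losses, a convex regularizer, and partial participation, and finds an $\varepsilon$-stationary point in $\mathcal O(\varepsilon^{-2})$ rounds. This order in $\varepsilon$ agrees with the lower bound of [2].

**Challenges.** The order in $\varepsilon$ leaves three questions unanswered.

First, with $b$ uniformly sampled users per round, the guarantee of [1] is $\mathcal O(\frac nb L\Delta\varepsilon^{-2})$, and the lower bound of [2] does not account for the factor $n/b$.

Second, a proximal subproblem is strongly convex whenever its stepsize is below $1/\rho$, where $\rho$ is the weak convexity modulus of the loss. This modulus can be much smaller than $L$. The known upper and lower bounds in terms of $\rho$ differ by polynomial factors, even for $b=1$.

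Third, proximal steps remain available for nonsmooth losses, and one would like to know how much communication they can save there.

**Our goal and approach.** We seek the minimax number of rounds as a function of all these parameters. For the upper bounds, we run a recursive gradient estimator along the centers of a proximal-point method and solve each subproblem by an accelerated method. For the lower bounds, we build functions with many stages. A stage opens only after many coordinates of the preceding one have been found, and each activation of a user reveals at most two coordinates.

**Contribution.** Our results are the following.

- (a) We prove the two lower bounds in the abstract, with no linear-span assumption. The number of local oracle calls per round may be any subexponential function of the dimension.
- (b) We develop **FedARP** (**Fed**erated **A**ccelerated **R**ecursive **P**roximal point), which attains both bounds without logarithmic factors. It allows any closed convex regularizer, and users keep no state.

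These results identify what local proximal steps can achieve. For smooth losses, FedARP evaluates only two gradients per active user and round, so exact local solves cannot improve the worst case. For nonsmooth losses, they give order $\varepsilon^{-3}$, and no better. The results also show that the guarantee of FedDR exceeds the optimal leading term by a factor of order $\min\{n/b,\sqrt n\}\sqrt{L/\rho}$.

**Related work and comparison.** Let $\kappa:=L/\rho$. The table lists leading terms for smooth losses, in units of $\rho\Delta/\varepsilon^2$ and ignoring logarithms in earlier bounds.

| Result | Type | Rounds |
|---|---|---|
| FedDR [1] | upper | $\kappa n/b$ |
| SPIDER [10], ProxSARAH [18] | upper | $(1+\sqrt n/b)\kappa$ |
| Natasha [4], $b=1$, $\kappa\le n$ | upper | $n^{2/3}\kappa^{1/3}$ |
| PAGE as analyzed in [7], $b=1$, no regularizer | upper | $\kappa+\sqrt{n\kappa}$ |
| Proximal point [13, 16] with the solver of [3] | upper | $n/b+(1+\sqrt n/b)\sqrt\kappa$ |
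| [11, 21], $b=1$, span methods, weakly convex average | lower | $\min\{\kappa,\sqrt{n\kappa}\}$ |
| [17] applied with $L=\rho$, $b=1$, gradient oracle | lower | $\sqrt n$ |
| **This paper** | **both** | $(1+\sqrt n/b)\sqrt\kappa$ |

For example, let $\kappa=\sqrt n$. For $b=1$, we raise the lower bound from $n^{1/2}$ to $n^{3/4}$. For $b=\sqrt n$, we reduce the upper bound from $n^{1/2}$ to $n^{1/4}$.

The closest upper bound is due to Condat and Richtárik [7], who showed that weak convexity of the components permits larger stepsizes with a recursive estimator. Their method is not accelerated. The closest lower bound is due to Peng, Tang, and Jia [17], who settled the case $\rho=L$ for incremental gradient methods. For a single function and deterministic first-order methods, the term $\sqrt{L\rho}\,\Delta\varepsilon^{-2}$ goes back to [6].

For nonsmooth weakly convex losses, stochastic model-based methods [8] and FedProx [20] have $\mathcal O(\varepsilon^{-4})$ guarantees. Li and Pan [14] study the optimal complexity for subdifferential oracles, which do not include proximal steps. An upper bound of order $\varepsilon^{-3}$, up to logarithms, was obtained by smoothing in [9] for compositions of convex functions with smooth maps. We know of no earlier matching lower bound for proximal oracles.

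Our theorems are weakly convex counterparts of the convex results of Woodworth and Srebro [19]. The ingredients of FedARP are known separately: the proximal-point loop [13, 16], the accelerated inner step [3, 12], and the recursive estimator [10, 15]. In the lower bounds, alternating ownership of a chain comes from [5, 19], and hiding coordinates by a random rotation comes from [6, 19].

**Content.** Section 2 describes the problem and the class of algorithms. Section 3 presents FedARP and its guarantees. Section 4 states the lower bounds. Complete proofs are in the Supplementary Document (Supp. Doc.).

## 2 Weakly Convex Optimization Models in Federated Learning

We consider
$$\min_{x\in\mathbb R^p}\Big\{F(x):=f(x)+g(x)=\frac1n\sum_{i=1}^nf_i(x)+g(x)\Big\},\tag{1}$$
where $n\ge2$, user $i$ holds $f_i:\mathbb R^p\to\mathbb R$, and the server knows the proper, closed, and convex function $g$.

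**Assumption 2.1** (Initial gap). The starting point satisfies $F(x^0)-\inf F\le\Delta<\infty$.

**Assumption 2.2** (Weak convexity). Each $f_i+\frac\rho2\|\cdot\|^2$ is convex, where $\rho>0$.

We combine these with one of the next two assumptions.

**Assumption 2.3** (Smooth losses). Each $\nabla f_i$ is $L$-Lipschitz, where $L\ge\rho$.

**Assumption 2.4** (Lipschitz losses). Each $f_i$ is $G$-Lipschitz.

Every $L$-smooth function is $L$-weakly convex, so $\rho=L$ gives the setting of [1].

**Proximal operators and stationarity.** Write $\mathrm{prox}_{\eta h}(x):=\arg\min_y\{h(y)+\frac1{2\eta}\|y-x\|^2\}$. For a $\rho$-weakly convex $h$, this point is unique when $\eta<1/\rho$. Following [8], we measure stationarity by the gradient of the Moreau envelope,
$$\mathcal M(x):=2\rho\big(x-\mathrm{prox}_{F/(2\rho)}(x)\big).$$

**Definition 2.1.** A random point $\tilde x$ is an $\varepsilon$-stationary point of (1) if $\mathbb E\|\mathcal M(\tilde x)\|^2\le\varepsilon^2$.

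For smooth losses we also treat the gradient mapping used in [1],
$$\mathcal G_\eta(x):=\tfrac1\eta\big(x-\mathrm{prox}_{\eta g}(x-\eta\nabla f(x))\big).$$

**Federated algorithms.** A query to user $i$ is a pair $(x,\eta)$ with $x\in\mathbb R^p$ and $0\le\eta<1/\rho$. The answer consists of $w:=\mathrm{prox}_{\eta f_i}(x)$, $f_i(w)$, and $\partial f_i(w)$. For $\eta=0$ we set $w:=x$, which gives a first-order query.

**Definition 2.2.** Let $1\le b\le n$. In each round of a *$b$-user algorithm*, the server selects at most $b$ users. Each selected user receives the entire history of earlier rounds, makes up to $Q(p)$ adaptive queries to its own function, and reports the answers. All choices, including the final output, are measurable functions of the available answers and a random seed. The budget $Q$ is any function with $\log Q(p)=o(p)$.

This class contains FedDR and FedProx with $\eta<1/\rho$, as well as local gradient methods. It also contains asyncFedDR with $b=1$, since stale information is part of the history.

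## 3 FedARP Algorithm and Its Convergence Guarantee

FedARP approximately minimizes $F+\rho\|\cdot-x^k\|^2$ to obtain its next center $x^{k+1}$. A standard solver would begin each subproblem by computing $\nabla f(x^k)$. This requires a *sweep* through all users, which takes $s:=\lceil n/b\rceil$ rounds and can dominate the cost. We instead carry a gradient estimate from one center to the next.

Below, a *sample* is a fresh, uniformly random subset of $b$ users. The parameters are
$$R_0:=\big\lceil36\sqrt{\kappa(1+s/b)}\big\rceil,\quad I:=\min\{R_0,s\},\quad J:=\lceil R_0/I\rceil,\quad q:=\lceil s/I\rceil,\tag{2}$$
$$R:=IJ,\qquad \tau:=\frac{12}R,\qquad\gamma:=\frac{12}{\rho R},\qquad\theta:=\frac{4L\tau\gamma}{b}.\tag{3}$$
Note that $R_0\le R\le2R_0$, and that at least one of $J$ and $q$ equals $1$.

---
**Algorithm 1 (FedARP).** For $k=0,\dots,K-1$:

1. [*Gradient estimate*] If $q$ divides $k$, compute $v^k:=\nabla f(x^k)$ by a sweep. Otherwise, draw samples $\mathcal S_1,\dots,\mathcal S_I$ and set
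$$v^k:=v^{k-1}+\frac1{bI}\sum_{t=1}^I\sum_{i\in\mathcal S_t}\big(\nabla f_i(x^k)-\nabla f_i(x^{k-1})\big).$$
2. [*Subproblem*] Set $x^{k+1}:=\mathrm{Solve}(x^k,x^k,v^k)$.

Output $\tilde x$ chosen uniformly from $x^0,\dots,x^{K-1}$.

---
**Algorithm 2 ($\mathrm{Solve}(\bar x,x_{\rm in},v)$).** Set $y:=z:=\hat x:=x_{\rm in}$. Run $J$ epochs, each consisting of $I$ repetitions of the following steps.

1. [*Communication*] Send $\hat x$ and $u:=\tau z+\theta\hat x+(1-\tau-\theta)y$ to a sample $\mathcal S$.
2. [*Aggregation*] Form $d:=v+\frac1b\sum_{i\in\mathcal S}(\nabla f_i(u)-\nabla f_i(\hat x))+\rho(u-\bar x)$.
3. [*Server update*] Replace $(z,y)$ by
$$z^+:=\arg\min_x\big\{\langle d,x\rangle+g(x)+\tfrac\rho2\|x-\bar x\|^2+\tfrac1{2\gamma}\|x-z\|^2\big\},\qquad y^+:=u+\tau(z^+-z).$$

Between epochs, replace $\hat x$ by the average of the points $y^+$ of the last epoch, and compute $v:=\nabla f(\hat x)$ by a sweep. Return the average of all $R$ points $y^+$.

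---

The server update is one proximal step on $g$.

### 3.1 Convergence for smooth losses

The analysis rests on one observation. The variance added to $v^k$ between two centers is of order $L/(bI)$ times the *decrease available in the subproblem*. These decreases sum to $\mathcal O(\Delta)$. Bounding the variance through the distance between the centers would lose a factor $\kappa$.

**Theorem 3.1.** *Under Assumptions 2.1, 2.2, and 2.3, Algorithm 1 uses at most $s+4KR$ rounds, and*
$$\mathbb E\|\mathcal M(\tilde x)\|^2\le\frac{16\rho\Delta}{K}.$$
*Hence, for $\varepsilon^2\le\rho\Delta$, it finds an $\varepsilon$-stationary point in*
$$\mathcal O\Big(\frac nb+\Big(1+\frac{\sqrt n}b\Big)\frac{\sqrt{L\rho}\,\Delta}{\varepsilon^2}\Big)$$
*rounds. After $\mathcal O((s+R)\log(2\kappa))$ further rounds, one obtains a point $x$ with $\mathbb E\|\mathcal G_{1/(3L)}(x)\|^2\le280\rho\Delta/K$.*

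**Remark 3.1** (Sampling only). Suppose that the server cannot choose users and receives independent uniform samples, a setting covered by [1]. A sweep then takes $\mathcal O(\frac nb\log n)$ rounds in expectation. The proof applies with this value of $s$ and bounds the expected number of rounds as above, with $n\log n$ in place of $n$.

### 3.2 Convergence for nonsmooth losses

For nonsmooth losses, we apply FedARP to the Moreau envelopes of the $f_i$. Each gradient then costs one local proximal step. When $n>G^2/\varepsilon^2$, we replace Step 1 of Algorithm 1 by a plain sample average.

**Theorem 3.2.** *Under Assumptions 2.1, 2.2, and 2.4, and for $\varepsilon^2\le\min\{\rho\Delta,G^2\}$, the variant specified in Supp. Doc. A.3 finds an $\varepsilon$-stationary point in*
$$\mathcal O\Big(\Big(1+\frac{\min\{\sqrt n,G/\varepsilon\}}b\Big)\frac{\rho G\Delta}{\varepsilon^3}\Big)$$
*rounds.*

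## 4 Lower Bounds on Communication Complexity

**Motivation.** A hard instance must force the server to contact many users, while each individual loss stays nearly convex. We use two families.

When $\kappa\gtrsim n$, each stage consists of long paths whose links have large positive curvature and alternate between users.

When $\kappa\lesssim n$, each user controls one coordinate per stage and couples it to an average over the previous stage. A loss with curvature in $[-\rho,L]$ can have a mixed second derivative of order $\sqrt{L\rho}$, provided that it has curvature of order $L$ in one of the two directions. We give different users different such directions, so that the large curvature is divided by $n$ in the average.

**Theorem 4.1.** *There are absolute constants $c_0,c>0$ with the following property. Let $n\ge2$, $1\le b\le n$, $\varepsilon^2\le c_0\rho\Delta$, and $g=0$. Consider a $b$-user algorithm that uses at most $\mathcal R$ rounds.*

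*(a) If it returns an $\varepsilon$-stationary point of every problem, in every dimension, satisfying Assumptions 2.1, 2.2, and 2.3, then*
$$\mathcal R\ge c\Big(\frac nb+\Big(1+\frac{\sqrt n}b\Big)\frac{\sqrt{L\rho}\,\Delta}{\varepsilon^2}\Big).$$

*(b) If $\rho\Delta\le G^2$ and it does so for every problem satisfying Assumptions 2.1, 2.2, and 2.4, then*
$$\mathcal R\ge c\Big(1+\frac{\min\{\sqrt n,G/\varepsilon\}}b\Big)\frac{\rho G\Delta}{\varepsilon^3}.$$

**Corollary 4.1.** *In these parameter ranges, the minimax numbers of rounds have the orders stated in the abstract. In particular, taking $b=1$, the oracle complexity of finite sums with $L$-smooth and $\rho$-weakly convex components is $\Theta(n+\sqrt{nL\rho}\,\Delta\varepsilon^{-2})$, with or without proximal oracles.*

**Remark 4.1** (Gradient mapping). For $g=0$, strong convexity of the proximal subproblem gives $\|\mathcal M(x)\|\le2\|\nabla F(x)\|=2\|\mathcal G_\eta(x)\|$. Thus part (a) also holds for the criterion of [1]. Theorem 3.1 matches it up to an additive term independent of $\varepsilon$.

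**Remark 4.2** (Scope). Part (b) does not cover $\rho\Delta\gg G^2$, and we do not know whether Theorem 3.2 is optimal there. Both lower bounds use high-dimensional instances and the oracle model of Definition 2.2.

---

# Supplementary Document

## A The Analysis of Algorithm 1: FedARP

### A.1 Preparatory lemmas

Suppose that Assumptions 2.2 and 2.3 hold, and fix a center $\bar x$. Define
$$\varphi_i:=f_i+\tfrac\rho2\|\cdot-\bar x\|^2,\qquad\varphi:=\tfrac1n\textstyle\sum_i\varphi_i,\qquad\psi:=g+\tfrac\rho2\|\cdot-\bar x\|^2,\qquad P:=\varphi+\psi.$$
Each $\varphi_i$ is convex and $2L$-smooth, and $\psi$ is $\rho$-strongly convex. Let $w:=\mathrm{prox}_{F/(2\rho)}(\bar x)$ be the minimizer of $P$. Put $\mathcal E(x):=P(x)-P(w)$ and $D(\bar x):=\mathcal E(\bar x)$. Strong convexity gives
$$\mathcal E(x)\ge\tfrac\rho2\|x-w\|^2,\qquad\|\mathcal M(\bar x)\|^2\le8\rho D(\bar x).\tag{4}$$
Finally, let $\mathcal B(x,y):=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle$.

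**Lemma A.1.** *For fixed $x,y$ and a sample $\mathcal S$, the variance of $\frac1b\sum_{i\in\mathcal S}(\nabla f_i(x)-\nabla f_i(y))$ is at most*
$$\min\Big\{\frac{4L}b\mathcal B(x,y),\ \frac{8L}b\big(\mathcal E(x)+\mathcal E(y)\big)\Big\}.$$

*Proof.* Replacing $f_i$ by $\varphi_i$ adds the same vector to every summand. The variance is therefore at most $\frac1{bn}\sum_i\|\nabla\varphi_i(x)-\nabla\varphi_i(y)\|^2$. Convexity and $2L$-smoothness give
$$\tfrac1n\textstyle\sum_i\|\nabla\varphi_i(x)-\nabla\varphi_i(y)\|^2\le4L\,\mathcal B(x,y),$$
which proves the first bound. For the second, insert $\nabla\varphi_i(w)$ and apply this inequality to $(x,w)$ and $(y,w)$. Since $-\nabla\varphi(w)\in\partial\psi(w)$, we have $\mathcal B(\cdot,w)\le\mathcal E$. ∎

**Lemma A.2.** *Suppose that $R=IJ\ge36\sqrt{\kappa\max\{1,I/b\}}$ and that (3) holds. Let $x_{\rm in}\in\operatorname{dom}g$ and $v=\nabla f(x_{\rm in})+e$, where $e=0$ if $J>1$. Then the output $x^+$ of Algorithm 2 satisfies*
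$$\mathbb E\,\mathcal E(x^+)\le\frac14\mathcal E(x_{\rm in})+\frac{\|e\|^2}{2\rho}.$$

*Proof.* The assumption on $R$ gives $\tau\le\frac13$, $\theta\le\frac49$, and $L\tau\gamma\le\frac19$.

Consider one step. We have $d=\nabla\varphi(u)+e+\xi$, where $\mathbb E\xi=0$ and, by Lemma A.1, $\mathbb E\|\xi\|^2\le\frac{4L}b\mathcal B(\hat x,u)$. Let $\varphi_u\le\varphi$ be the linearization of $\varphi$ at $u$. Since $y^+=\tau z^++\theta\hat x+(1-\tau-\theta)y$, smoothness of $\varphi$ and convexity of $\psi$ yield
$$P(y^+)\le(1-\tau-\theta)P(y)+\theta\big[P(\hat x)-\mathcal B(\hat x,u)\big]+\tau\big[\varphi_u(z^+)+\psi(z^+)\big]+L\tau^2\|z^+-z\|^2.$$
The function minimized by $z^+$ is $(\rho+1/\gamma)$-strongly convex. Comparing $z^+$ with $w$, we get
$$\begin{aligned}\varphi_u(z^+)+\psi(z^+)\le{}&P(w)+\langle e+\xi,w-z^+\rangle-\tfrac\rho2\|w-z^+\|^2\\&+\tfrac1{2\gamma}\big(\|z-w\|^2-\|z^+-w\|^2-\|z^+-z\|^2\big).\end{aligned}$$
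Young's inequality gives
$$\langle e,w-z^+\rangle-\tfrac\rho2\|w-z^+\|^2\le\tfrac{\|e\|^2}{2\rho},\qquad\langle\xi,w-z^+\rangle\le\langle\xi,w-z\rangle+\gamma\|\xi\|^2+\tfrac{\|z^+-z\|^2}{4\gamma}.$$
The total coefficient of $\|z^+-z\|^2$ is $L\tau^2-\frac\tau{4\gamma}\le0$. Moreover, $\tau\gamma\,\mathbb E\|\xi\|^2\le\theta\mathcal B(\hat x,u)$. Hence, conditionally on the past,
$$\mathbb E\,\mathcal E(y^+)\le(1-\tau-\theta)\mathcal E(y)+\theta\mathcal E(\hat x)+\frac\tau{2\gamma}\big(\|z-w\|^2-\mathbb E\|z^+-w\|^2\big)+\frac{\tau\|e\|^2}{2\rho}.\tag{5}$$

Let $\Sigma$ be the sum of $\mathbb E\,\mathcal E(y^+)$ over all $R$ steps, and let $\mathcal E_0:=\mathcal E(x_{\rm in})$. The terms $\mathbb E\,\mathcal E(y)$ sum to at most $\mathcal E_0+\Sigma$. By convexity, the terms $\mathbb E\,\mathcal E(\hat x)$ sum to at most $I\mathcal E_0+\Sigma$. Summing (5) and using (4), we obtain
$$\mathbb E\,\mathcal E(x^+)\le\frac\Sigma R\le\Big(\frac1{\tau R}+\frac{I\theta}{\tau R}+\frac1{\gamma\rho R}\Big)\mathcal E_0+\frac{\|e\|^2}{2\rho}.$$
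The first and third fractions in parentheses equal $\frac1{12}$. The second equals $48\kappa I/(bR^2)\le\frac1{12}$. ∎

### A.2 The proof of Theorem 3.1

Let $e^k:=v^k-\nabla f(x^k)$ and $D_k:=D(x^k)$. Let $E_k$ be the value $\mathcal E(x^{k+1})$ for the center $x^k$. The parameters (2) satisfy the hypotheses of Lemma A.2, because $I\le s$ and because $J>1$ implies $q=1$. Together with $F\le P$, this gives
$$\mathbb EE_k\le\tfrac14\mathbb ED_k+\tfrac1{2\rho}\mathbb E\|e^k\|^2,\qquad F(x^{k+1})\le F(x^k)-D_k+E_k.\tag{6}$$

If $q$ divides $k+1$, then $e^{k+1}=0$. Otherwise, $e^{k+1}-e^k$ has conditional mean zero, and Lemma A.1 gives
$$\mathbb E\|e^{k+1}\|^2\le\mathbb E\|e^k\|^2+\frac{8L}{bI}\mathbb E(D_k+E_k).$$
Each increment affects at most $q-1$ errors. If $q>1$, then $I=R_0$ and $\frac{q-1}{bI}\le\frac s{bR_0^2}\le\frac1{1296\kappa}$. In all cases, therefore,
$$\frac1{2\rho}\sum_{k<K}\mathbb E\|e^k\|^2\le\frac16\sum_{k<K}\mathbb E(D_k+E_k).$$
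Substituting this into the first inequality of (6) gives $\sum\mathbb EE_k\le\frac12\sum\mathbb ED_k$. The second inequality of (6) now telescopes to
$$\sum_{k<K}\mathbb ED_k\le2\Delta.\tag{7}$$
With (4), this proves the bound on $\mathbb E\|\mathcal M(\tilde x)\|^2$.

Each outer iteration uses $R$ inner rounds, at most $(J-1)s\le R$ rounds between epochs, and at most $I$ rounds for the recursive estimate. The sweeps in Step 1 use $\lceil K/q\rceil s\le s+KI$ rounds in total. The sum is at most $s+4KR$. Since $s\le2n/b$, we have $R=\mathcal O((1+\sqrt n/b)\sqrt\kappa)$. Taking $K:=\lceil16\rho\Delta/\varepsilon^2\rceil$ proves the complexity bound.

For the last statement, keep the center $\tilde x$ fixed. Call Algorithm 2 a total of $\lceil\log_4\kappa\rceil$ times, starting from $\tilde x$ and then from each preceding output, with $v$ computed by a sweep. By Lemma A.2, the final point $x$ satisfies $\mathbb E\,\mathcal E(x)\le\mathbb ED(\tilde x)/\kappa$.

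Put $\eta:=\frac1{3L}$, $\mathcal G:=\mathcal G_\eta(x)$, and $x':=x-\eta\mathcal G$. The proximal-gradient descent inequality gives $F(x')\le F(x)-\frac56\eta\|\mathcal G\|^2$. Since $\rho\eta\le\frac13$,
$$P(w)\le P(x')\le P(x)-\tfrac\eta2\|\mathcal G\|^2+2\rho\eta\|x-\tilde x\|\|\mathcal G\|\le P(x)-\tfrac\eta4\|\mathcal G\|^2+4\eta\rho^2\|x-\tilde x\|^2.$$
By (4), it follows that $\|\mathcal G\|^2\le12L\,\mathcal E(x)+64\rho(\mathcal E(x)+D(\tilde x))$. Taking expectations and using (7), we get $\mathbb E\|\mathcal G\|^2\le140\rho\,\mathbb ED(\tilde x)\le280\rho\Delta/K$. ∎

### A.3 The proof of Theorem 3.2

Let $\mu:=\varepsilon^2/(48\rho G^2)$ and $f_i^\mu(x):=\min_y\{f_i(y)+\frac1{2\mu}\|y-x\|^2\}$. We use the standard properties of Moreau envelopes for $\mu\rho\le\frac12$. The function $f_i^\mu$ is $G$-Lipschitz, $2\rho$-weakly convex, and $\frac1\mu$-smooth, with
$$\nabla f_i^\mu(x)=\tfrac1\mu\big(x-\mathrm{prox}_{\mu f_i}(x)\big),\qquad f_i-\tfrac{\mu G^2}2\le f_i^\mu\le f_i.$$
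Run FedARP on these functions, with $(1/\mu,2\rho)$ in place of $(L,\rho)$ and with $K:=\lceil128\rho\Delta/\varepsilon^2\rceil$. Then $\kappa=24G^2/\varepsilon^2$, and the initial gap is at most $2\Delta$. Write $D^\mu$ for the quantity $D$ of the smoothed problem.

We first relate $D^\mu$ to the original measure $\mathcal M$. Let $x\in\operatorname{dom}g$, $w:=\mathrm{prox}_{F/(2\rho)}(x)$, and $y:=x+\frac13(w-x)$. The function $F+\rho\|\cdot-x\|^2$ is $\rho$-strongly convex with minimizer $w$. Its value at $y$ is thus at most $F(x)-(\frac16+\frac19)\rho\|w-x\|^2$, so
$$F(y)+2\rho\|y-x\|^2\le F(x)-\tfrac\rho6\|w-x\|^2.$$
Consequently,
$$\|\mathcal M(x)\|^2\le24\rho\big(D^\mu(x)+\tfrac{\mu G^2}2\big)=24\rho D^\mu(x)+\tfrac{\varepsilon^2}4.$$
It suffices to prove $\mathbb ED^\mu(\tilde x)\le\varepsilon^2/(32\rho)$.

**Case 1: $n\le G^2/\varepsilon^2$.** The required estimate follows from (7). The number of rounds is $\mathcal O(n/b+K(1+\sqrt n/b)G/\varepsilon)$. The first term is absorbed because $n\le\sqrt n\,G/\varepsilon$.

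**Case 2: $n>G^2/\varepsilon^2$.** Take $J:=1$ and $I=R:=\lceil\max\{36\sqrt\kappa,1296\kappa/b\}\rceil$, so that Lemma A.2 applies. Let $v^k$ be the average of $\nabla f_i^\mu(x^k)$ over $R$ samples. Then $\mathbb E\|e^k\|^2\le G^2/(bR)\le\varepsilon^2/100$. Summing (6), with modulus $2\rho$, gives
$$\mathbb ED^\mu(\tilde x)\le\frac{8\Delta}{3K}+\frac{\varepsilon^2}{300\rho}\le\frac{\varepsilon^2}{32\rho}.$$
The number of rounds is $2KR=\mathcal O\big(K(G/\varepsilon+G^2/(b\varepsilon^2))\big)$. ∎

## B The Analysis of the Lower Bounds

The notation of this section is independent of Section A. The letter $C$ denotes absolute constants. We write $t_+:=\max\{t,0\}$ and $t_-:=\max\{-t,0\}$, componentwise for vectors. By translation, we assume $x^0=0$.

### B.1 Derivation of the hard instances

**(a) Stages and gates.** Fix integers $m\ge2$, $W\ge1$, and $T\ge2$ with $N:=mW\ge8$. A vector $z\in\mathbb R^{NT}$ has coordinates $z_{j,c,l}$, where $j\in[T]$, $c\in\mathbb Z_m$, and $l\in[W]$. Fixing $j$ gives a *stage*, and fixing $(j,c)$ gives a *path*. The coordinate $(j,c,l)$ is *owned* by group $c$ if $l$ is odd, and by group $c+1$ if $l$ is even.

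Fix nondecreasing $C^2$ functions $\sigma,\varsigma:\mathbb R\to[0,1]$. The function $\sigma$ equals $0$ on $(-\infty,\frac18]$ and $1$ on $[\frac14,\infty)$. The function $\varsigma$ equals $0$ on $(-\infty,\frac12]$ and $1$ on $[\frac34,\infty)$. Define the gates
$$a_0:=1,\qquad a_j(z):=\varsigma\Big(\frac1N\sum_{c,l}\sigma(z_{j,c,l})\Big)\quad(j\in[T]).$$
They have three properties.

- **(G1)** Each partial derivative $\partial_\nu a_j$ is nonnegative, and it vanishes unless $z_\nu\in[\frac18,\frac14]$.
- **(G2)** If $a_j<1$, then more than $N/4$ coordinates of stage $j$ are below $\frac14$. If at most $N/2$ coordinates of stage $j$ exceed $\frac18$, then $a_j=0$.
- **(G3)** The map $z\mapsto(a_j)_j$ is $C/\sqrt N$-Lipschitz, and $\|\nabla^2\sum_j\lambda_ja_j\|\le C\max_j|\lambda_j|/N$.

For (G3), differentiation gives $\|\nabla a_j\|\le C/\sqrt N$ and $\|\nabla^2a_j\|\le C/N$, and different gates depend on disjoint coordinates.

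For a vector $s$ of any length, define
$$\Gamma(s):=\begin{cases}\frac12\|s_+\|^2&\text{if }\|s_+\|\le1,\\ \|s_+\|-\frac12&\text{otherwise.}\end{cases}$$
Its gradient $s_+/\max\{1,\|s_+\|\}$ is the projection onto the nonnegative part of the unit ball. Hence $\Gamma$ is convex, $1$-smooth, and $1$-Lipschitz.

**(b) Family I.** Let $W\ge4$ and $r:=1$. Associate with each coordinate the quantity
$$s_{j,c,1}:=a_{j-1}-z_{j,c,1}-\tfrac14,\qquad s_{j,c,l}:=z_{j,c,l-1}-z_{j,c,l}-\tfrac1{8W}\quad(l\ge2).$$
Among the coordinates owned by group $c$, collect the quantities with $l=1$ in a vector $s^c$, and those with $l\ge2$ in a vector $t^c$. Define
$$H_c(z):=m\Big[\Gamma(s^c)+\Gamma(\sqrt W\,t^c)-\sum_{j=1}^Ta_j\Big].$$

**(c) Family II.** Let $W=1$ and $1\le r\le\sqrt m$, and omit the index $l$. Let $h(t):=r\,\Gamma(t/r)$, so that $h'(t)=\min\{t_+/r,1\}$. Let $\beta$ be the convex function with $\beta(0)=0$ and
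$$\beta'(t)=\min\{(t-1)_+,1\}-\min\{(t+\tfrac12)_-,r\}.$$
It vanishes on $[-\frac12,1]$. Define
$$H_c(z):=m\sum_{j=1}^T\Big[h\big(ra_{j-1}-z_{j,c}-\tfrac14\big)-h\big(ra_{j-1}-\tfrac14\big)-a_j\Big]+\sum_\nu\beta(z_\nu).$$

In both families, put $H:=\frac1m\sum_cH_c$.

**(d) Known coordinates.** A set $A$ of coordinates is *admissible at stage $j$* if it consists of all earlier stages and an initial segment of each path of stage $j$, and if it contains fewer than $N/4$ coordinates of stage $j$. The segments may be empty.

Given such a set, form $A_c$ by adding the first missing coordinate of each path of stage $j$, whenever group $c$ owns that coordinate. A group owns coordinates on at most two paths per stage, so $|A_c\setminus A|\le2$.

### B.2 Preparatory lemmas

**Lemma B.1.** *There is an absolute constant $C_0\ge1$ such that, with*
$$L_0:=\frac{C_0mW}r,\qquad\rho_0:=\frac{C_0r}W,\qquad\gamma_0:=\frac1{64}\sqrt{\frac mW},\qquad\delta:=\frac1{16W},$$
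*both families satisfy the following statements.*

1. *Each $H_c$ is $L_0$-smooth, $\rho_0$-weakly convex, and Lipschitz. In Family I with $T\le mW^2$, it is $C_0m\sqrt W$-Lipschitz.*
2. *$H(0)-\inf H\le3mT$, and $\langle\nabla H(z),z\rangle$ is bounded below on $\mathbb R^{NT}$.*
3. *If $a_T(z)<1$, then $\|\nabla H(z)\|\ge\gamma_0$.*
4. *If $A$ is admissible and $|z_\nu|<\delta$ for all $\nu\notin A_c$, then setting these coordinates to zero does not change $H_c(z)$.*

*Proof.* **Statement 1.** We first record a composition rule. Let $\Phi$ be convex and $\ell_1$-smooth, with partial derivatives in $[0,1]$. Let $S(z)$ be the sum of $(ra_{j-1}(z))_j$ and an affine map, and suppose that $S$ is $\ell_2$-Lipschitz. With $\lambda:=\nabla\Phi(S(z))$, we have
$$0\le\Phi(S(z'))-\Phi(S(z))-\langle\lambda,S(z')-S(z)\rangle\le\tfrac12\ell_1\ell_2^2\|z'-z\|^2.$$
By (G3), the Hessian of $\langle\lambda,S\rangle$ has norm at most $Cr/N$. Hence $\Phi\circ S$ is $Cr/N$-weakly convex and $(\ell_1\ell_2^2+Cr/N)$-smooth.

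In Family I, this rule shows that $m\Gamma(s^c)$ is $C/W$-weakly convex and $Cm$-smooth. The map $t^c$ is affine and $2$-Lipschitz, so $m\Gamma(\sqrt Wt^c)$ is convex and $4mW$-smooth. The term $m\sum_ja_j$ is $C/W$-smooth. The Lipschitz constant of $H_c$ is at most $Cm(\sqrt W+\sqrt{T/N})$, which is at most $Cm\sqrt W$ when $T\le mW^2$.

In Family II, apply the rule with $\ell_1=1/r$. For the first sum of $h$-terms, $\ell_2\le1+Cr/\sqrt m\le C$. After multiplication by $m$, this sum is $Cr$-weakly convex and $C(m/r+r)$-smooth. For the second sum, $\ell_2\le Cr/\sqrt m$, so its contribution is $Cr$-smooth. The remaining terms are $C$-smooth. Since $1\le r\le m/r$, the curvature bounds follow. All first derivatives are bounded.

**Statement 2.** In Family I, $H(0)\le m$ and $H\ge-mT$. In Family II, $H(0)=0$ and $h(t-u)-h(t)+\beta(u)\ge-u_++\beta(u)\ge-\frac32$, so $H\ge-\frac52mT$.

In $\langle\nabla H(z),z\rangle$, the terms that come from differentiating a gate are bounded by (G1). The terms from $\beta$ and from $s_{j,c,l}$ with $l\ge2$ are nonnegative. Every other term has the form $-\lambda z_\nu$, where $\lambda\in[0,1]$ and $\lambda=0$ for $z_\nu\ge r$. Each such term is at least $-r$.

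**Statement 3.** Write $\mathbf g:=\nabla H(z)$. Let $j_*$ be the first index with $a_{j_*}<1$. Then $a_{j_*-1}=1$, and more than $N/4$ coordinates of stage $j_*$ are below $\frac14$.

*Family I.* Regard $H$ as a function of the quantities $s_{j,c,l}$ and the gates, and let $\lambda_{j,c,l}\ge0$ be its derivative in $s_{j,c,l}$. Set $\lambda=0$ for indices out of range. Since $\lambda_{j,c,1}\le1$, (G1) gives
$$\mathbf g_{j,c,l}=-\lambda_{j,c,l}+\lambda_{j,c,l+1}+\Big(\sum_{c'}\lambda_{j+1,c',1}-m\Big)\partial_{j,c,l}a_j\le-\lambda_{j,c,l}+\lambda_{j,c,l+1}.$$
Summing from $l$ to the end of the path yields $\lambda_{j,c,l}^2\le W\sum_{l'}\mathbf g_{j,c,l'}^2$. Sum this over the coordinates with $l=1$, and add $1/W$ times its sum over those with $l\ge2$. We obtain
$$\sum_c\Big[\min\{1,\|s^c_+\|^2\}+\min\{1,W\|t^c_+\|^2\}\Big]\le2W\|\mathbf g\|^2.\tag{8}$$

More than $m/4$ paths of stage $j_*$ contain a coordinate below $\frac14$. Consider one of them.

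- If its first coordinate is at most $\frac12$, then $s_{j_*,c,1}\ge\frac14$.
- Otherwise, $\sum_{l\ge2}(s_{j_*,c,l})_+\ge\frac18$. One of the two owning groups, say $c'$, accounts for at least $\frac1{16}$ of this sum, so $W\|t^{c'}_+\|^2\ge\frac1{256}$.

Each group meets at most two paths of the stage. Thus at least $m/8$ summands in (8) are at least $\frac1{256}$, and $\|\mathbf g\|\ge\gamma_0$.

*Family II.* Suppose that $\|\mathbf g\|<\sqrt m/4$. If $z_\nu<-\frac12$, then (G1) and $h'\ge0$ give $\mathbf g_\nu\le\beta'(z_\nu)$. Consequently, $\min\{r,(z_\nu)_-\}\le\frac12+|\mathbf g_\nu|$ for every $\nu$. For $1\le j<T$, the derivative of $H$ with respect to the gate $a_j$ is
$$\begin{aligned}&-m+r\sum_c\big[h'(ra_j-z_{j+1,c}-\tfrac14)-h'(ra_j-\tfrac14)\big]\\&\qquad\le-m+\sum_c\min\{r,(z_{j+1,c})_-\}\le-\tfrac m2+\sqrt m\,\|\mathbf g\|\le0.\end{aligned}$$
For $j=T$, it equals $-m$. Every coordinate of stage $j_*$ below $\frac14$ therefore satisfies $\mathbf g_\nu\le-h'(r-\frac12)\le-\frac12$. There are more than $m/4$ of them, which contradicts our supposition. Hence $\|\mathbf g\|\ge\sqrt m/4\ge\gamma_0$.

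**Statement 4.** Let $A$ be admissible at stage $j$. The set $A_c$ contains at most $N/4+2\le N/2$ coordinates of that stage. By (G2), all gates from $a_j$ onward vanish, both before and after the change. Earlier gates depend only on $A$. The terms $\beta(z_\nu)$ vanish for $\nu\notin A_c$.

It remains to consider the term associated with a coordinate $\nu$ owned by $c$. If $\nu\in A_c$, this term depends only on $A_c$. If $\nu\notin A_c$, there are two cases.

- The coordinate $\nu$ starts a path. Then it lies in a stage after $j$, and the corresponding argument of $\Gamma$ or $h$ is $-z_\nu-\frac14<0$.
- The coordinate $\nu$ has a predecessor. This predecessor is not in $A$, since $\nu\notin A_c$. It is not in $A_c\setminus A$ either, since ownership alternates. Hence $s_\nu<2\delta-\frac1{8W}=0$.

In both cases, the argument is negative before and after the change, and so it has no effect on $H_c$. ∎

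We next embed these functions in $\mathbb R^p$ so that queries of large norm reveal nothing. Fix a $C^2$ function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $U\in\mathbb R^{p\times NT}$ with $\|U\|\le1$, define
$$\Psi_c^U(x):=\chi(\|x\|/B)\big[H_c(U^\top x)-H_c(0)\big]+\zeta(\|x\|),\qquad\Psi^U:=\frac1m\sum_c\Psi_c^U.$$

**Lemma B.2.** *One can choose $B\ge\sqrt N$ and $\zeta$, independently of $p$ and $U$, so that the following statements hold.*

1. *Each $\Psi^U_c$ is $3L_0$-smooth and $2\rho_0$-weakly convex, and $\Psi^U(0)-\inf\Psi^U\le3mT$. In Family I with $T\le mW^2$, each $\Psi_c^U$ is $Cm\sqrt W$-Lipschitz.*
2. *If $U$ has orthonormal columns and $\|\nabla\Psi^U(x)\|\le\gamma_0/4$, then $\|x\|<B$ and $a_T(U^\top x)=1$.*

*Proof.* Let $\Lambda$ be the common Lipschitz constant of the $H_c$ from Lemma B.1. The bracket in $\Psi_c^U$ has absolute value at most $2\Lambda B$ on the support of the cutoff. By the product rule, the first term of $\Psi_c^U$ is $\Lambda'$-Lipschitz with $\Lambda':=C\Lambda$, for every $B$. Derivatives of the cutoff contribute at most $C\Lambda/B$ to its Hessian, which exists almost everywhere.

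Choose $B_0>0$ such that $\langle\nabla H(z),z\rangle\ge-\gamma_0B_0/4$ for all $z$. Set $\zeta(0):=0$ and
$$\zeta'(t):=\min\{\rho_0(t-B_0)_+,\ \Lambda'+\gamma_0\}.$$
Then $\zeta(\|\cdot\|)$ is nonnegative, convex, and $\rho_0$-smooth. Take $B\ge\sqrt N$ so large that $C\Lambda/B\le\rho_0$ and $\zeta'(B)=\Lambda'+\gamma_0$. Since $\rho_0\le L_0$ and $\gamma_0\le m\sqrt W$, Statement 1 follows.

If $\|x\|\ge B$, then $\|\nabla\Psi^U(x)\|\ge\gamma_0$. Under the hypothesis of Statement 2, we thus have $\|x\|<B$ and
$$\nabla\Psi^U(x)=U\nabla H(U^\top x)+\zeta'(\|x\|)\frac x{\|x\|},$$
where the last term is zero for $\|x\|\le B_0$. For $\|x\|>B_0$, taking the inner product with $x/\|x\|$ gives $\zeta'(\|x\|)\le\gamma_0/2$. Hence $\|\nabla H(U^\top x)\|\le\frac34\gamma_0$, and Lemma B.1(3) gives $a_T(U^\top x)=1$. ∎

Suppose now that $m\le n$. Divide the users into $m$ groups whose sizes $n_c$ differ by at most one. For a user $i$ in group $c$, define
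$$f_i^U(x):=\frac n{mn_c}\cdot\frac{8\varepsilon\ell}{\gamma_0}\,\Psi_c^U(x/\ell),\qquad\ell:=\frac{6144\,\rho_0\varepsilon}{\gamma_0\rho}.\tag{9}$$
The first factor is at most $2$, and the average of these functions is $F^U=\frac{8\varepsilon\ell}{\gamma_0}\Psi^U(\cdot/\ell)$. The remaining scaling multiplies curvature by $\rho/(768\rho_0)$. Lemma B.2(1) therefore gives:

- **(P1)** Each $f_i^U$ is $\rho$-weakly convex and $\frac{\rho\,mW^2}{128r^2}$-smooth.
- **(P2)** $F^U(0)-\inf F^U\le CrT\varepsilon^2/\rho$.
- **(P3)** In Family I with $T\le mW^2$, each $f_i^U$ is $C\varepsilon\sqrt m\,W$-Lipschitz.

**Lemma B.3.** *Suppose that a $b$-user algorithm uses at most*
$$\mathcal R\le\frac{(T-1)\,mW}{4\min\{2b,m\}}\tag{10}$$
*rounds. For all sufficiently large $p$, there is a matrix $U$ with orthonormal columns such that the output on the instance (9) satisfies $\mathbb E\|\mathcal M(\tilde x)\|^2\ge2\varepsilon^2$.*

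*Proof.* Draw $U$ uniformly among matrices with orthonormal columns $u_\nu$. Let $U_A$ be obtained from $U$ by setting the columns outside $A$ to zero.

**Step 1: A simulated run.** Maintain an admissible set $A$, initially empty at stage $1$. During a round, answer all queries of a user $i$ in group $c$ using $f_i^{U_{A_c}}$. These answers are well defined by (P1).

At the end of the round, replace $A$ by its union with the sets $A_c$ of the active groups. If at least $N/4$ coordinates of the current stage now belong to $A$, add the rest of that stage and pass to the next one.

Before this last addition, a round adds at most two coordinates per active user and at most one per path. Each stage thus lasts at least $N/(4\min\{2b,m\})$ rounds. By (10), no coordinate of stage $T$ ever enters $A$.

**Step 2: The other columns stay hidden.** Consider a point $w$ returned to a user in group $c$ in the simulated run. The current set $A$ and the point $w$ are determined by the random seed and the columns indexed by $A_c$. Conditionally on these data, every other column is uniform on the unit sphere of their orthogonal complement. Concentration on the sphere gives, for $\nu\notin A_c$,
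$$\mathbb P\Big(|\langle u_\nu,w\rangle|>\frac{\delta\|w\|}{4B}\Big)\le2\exp\Big(-\frac{(p-NT)\delta^2}{32B^2}\Big).$$
The same bound holds for the output $\tilde x$ and every $\nu$ outside the final set $A$. There are at most $(\mathcal RbQ(p)+1)NT$ such pairs of a point and a column. Since $\log Q(p)=o(p)$, for large $p$ none of these exceptional events occurs with probability at least $\frac12$. We work on this event from now on.

**Step 3: The simulation agrees with the true run.** If $\|w/\ell\|\le2B$, the coordinates of $U^\top w/\ell$ outside $A_c$ have absolute value at most $\delta/2$. By Lemma B.1(4), $f_i^U$ and $f_i^{U_{A_c}}$ agree near $w$. If $\|w/\ell\|>2B$, they agree near $w$ because the cutoff vanishes.

The value and gradient at $w$ are therefore correct. For a proximal query, $w$ is a stationary point of the true subproblem. That subproblem is strongly convex, so $w$ is its solution. By induction on the queries, the two runs coincide.

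**Step 4: The output is not stationary.** Suppose that $\|\mathcal M(\tilde x)\|\le2\varepsilon$, and let $y:=\mathrm{prox}_{F^U/(2\rho)}(\tilde x)$. Then $\|\nabla F^U(y)\|\le2\varepsilon$ and $\|y-\tilde x\|\le\varepsilon/\rho$. After rescaling,
$$\|\nabla\Psi^U(y/\ell)\|\le\frac{\gamma_0}4,\qquad\frac{\|y-\tilde x\|}\ell\le\frac{\gamma_0}{6144\rho_0}<\frac{\sqrt N}{32}.$$
Lemma B.2(2) implies that $\|\tilde x/\ell\|\le2B$ and $a_T(U^\top y/\ell)=1$. By (G2), more than $N/2$ last-stage coordinates of $U^\top y/\ell$ exceed $\frac18$. By Step 2, all last-stage coordinates of $U^\top\tilde x/\ell$ are at most $\frac1{16}$. Hence $\|y-\tilde x\|/\ell\ge\frac1{16}\sqrt{N/2}$, a contradiction.

We conclude that $\|\mathcal M(\tilde x)\|>2\varepsilon$ with probability at least $\frac12$. Averaging over $U$ gives a fixed matrix with the stated property. ∎

### B.3 The proof of Theorem 4.1

Set $T:=\lfloor c_1\rho\Delta/(r\varepsilon^2)\rfloor$, where the absolute constant $c_1$ is small enough that (P2) implies Assumption 2.1. Suppose that $T\ge2$ and that the instances (9) belong to the class under consideration. Lemma B.3 then shows that a successful algorithm satisfies
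$$\mathcal R\ge\frac T{16}\max\Big\{W,\ \frac{mW}b\Big\}.\tag{11}$$

We first apply this to Family I. Given $\kappa\ge1$ and an integer $m$ with $2\le m\le\min\{n,2\kappa\}$, take $W:=4\lceil\sqrt{2\kappa/m}\rceil$. Then $32\kappa\le mW^2\le128\kappa$. Also $T\ge2$ if $c_0$ is small enough. Thus (11) gives
$$\mathcal R=\Omega\Big(\frac{\rho\Delta}{\varepsilon^2}\max\Big\{\sqrt{\frac\kappa m},\ \frac{\sqrt{m\kappa}}b\Big\}\Big).\tag{12}$$

**Proof of (a).** Let $\kappa:=L/\rho$. We prove the three terms separately.

*The term $n/b$.* Choose a user $i_*$ and a sign $\xi$ uniformly and independently. Let $f_i(x):=\frac\rho2\|x\|^2$ for $i\ne i_*$, and
$$f_{i_*}(x):=\tfrac\rho2\|x\|^2-n\xi\sqrt{2\rho\Delta}\,x_1.$$
The initial gap is $\Delta$, and $\mathcal M(x)=\frac{2\rho}3(x-\xi\sqrt{2\Delta/\rho}\,e_1)$, where $e_1$ is the first unit vector. If $\mathcal R\le n/(2b)$, then with probability at least $\frac12$ the user $i_*$ is never selected. On that event the output is independent of $\xi$. Hence $\mathbb E\|\mathcal M(\tilde x)\|^2\ge\frac49\rho\Delta>\varepsilon^2$, and the algorithm fails on one of these instances.

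*The term $\sqrt{L\rho}\,\Delta/\varepsilon^2$.* By (P1), the instances used in (12) are $L$-smooth. Take $m=2$.

*The term $\sqrt{nL\rho}\,\Delta/(b\varepsilon^2)$.* If $n<8$, this follows from the preceding term. If $n\le2\kappa$, take $m=n$ in (12). Otherwise, use Family II with $m:=n$ and $r:=\sqrt{n/\kappa}\in[1,\sqrt n]$. These instances are $L$-smooth by (P1). If $T\ge2$, then (11) gives
$$\mathcal R=\Omega\Big(\frac nb\cdot\frac{\rho\Delta}{r\varepsilon^2}\Big)=\Omega\Big(\frac{\sqrt{nL\rho}\,\Delta}{b\,\varepsilon^2}\Big).$$
If $T<2$, this quantity is $\mathcal O(n/b)$, and the bound follows from the first term.

The largest of the three terms is at least one third of their sum, which proves (a).

**Proof of (b).** Let $\kappa:=c_2G^2/\varepsilon^2$ for a small absolute constant $c_2$, and decrease $c_1$ and $c_0$ so that $2c_0\le c_1\le c_2$. Since $\varepsilon^2\le c_0\rho\Delta$ and $\rho\Delta\le G^2$, we have $\kappa\ge1$ and $2\le T\le\kappa\le mW^2$. By (P3), the instances used in (12) are $C\varepsilon\sqrt{128\kappa}$-Lipschitz. They are therefore $G$-Lipschitz when $c_2$ is small enough.

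Taking $m=2$ in (12) gives $\mathcal R=\Omega(\rho G\Delta/\varepsilon^3)$. Taking $m=\min\{n,\lfloor2\kappa\rfloor\}$ gives
$$\mathcal R=\Omega\Big(\frac{\min\{\sqrt n,G/\varepsilon\}}b\cdot\frac{\rho G\Delta}{\varepsilon^3}\Big).$$
Together, these two bounds prove (b). ∎
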